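# The value of a long observed sequence in non-parametric state space models

Claude

*Autonomous unpublished manuscript*

**Abstract** A non-parametric state space model is learned on a sequence of length $n$ in which the state is recorded. It is then applied to a sequence of length $T$ in which the state is hidden. We ask how much the second sequence teaches about the stationary law of the state. We assume that the two sequences are stationary and independent, and that the transition and emission densities are positive, sufficiently smooth functions on tori. For the mean of a bounded function of finitely many states, we find the exact local minimax variance when $T/n$ has a finite positive limit, and an estimator which attains it. When $T/n\to\infty$, we do the same under an explicit range condition, and also on a dense $G_\delta$ set of models. The only uncertainty left at first order is then a relabelling of the states, and the optimal variance is the value of a variational problem over vector fields. It is positive for every non-constant function of one state. In a von Mises model, it can be smaller than the variance of the best regression adjustment by an arbitrarily large factor.

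**Keywords** Semi-supervised estimation · Smoothing · Semiparametric efficiency · State space models · Wind-wave models

**AMS Classifications** 62M05 · 62G20 · 62M20

## 1 Introduction

Monbet, Ailliot and Marteau (2008) estimate the transition and emission densities of a state space model from a *learning sequence*, in which both the state and the observation are recorded. They then reconstruct the hidden state along an *observed sequence*, and prove that the estimated filtering and smoothing densities converge. In their application, the state is a wave height and the observation is the wind.

In that procedure, the observed sequence is only an input to the recursions. Yet it is also a sample from the model, and it may be much longer than the learning sequence. Moreover, many quantities of interest, such as the frequency of high waves or of calm spells, are features of the stationary law of the state. This raises the question studied here: *how accurately can a short record of waves, together with a very long record of wind, determine the wave climate?*

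The usual way to exploit a long auxiliary record is regression adjustment. It goes back at least to Matalas and Jacobs (1964). For independent data, it is efficient without further assumptions (Robins et al. 1994; see also Zhang et al. 2019). Recent versions are known as prediction-powered inference (Angelopoulos et al. 2023; Rizvi et al. 2026 for time series), and parametric autoregressions are considered in arXiv:2612.17743. A very different answer holds for an identifiable mixture of two classes. There, unlimited unlabelled data leave only a permutation unknown, and labels resolve it exponentially fast (Castelli and Cover 1995).

For hidden Markov models, the information in the observations alone has been studied with finitely many parameters (Bickel and Ritov 1996; Douc 2005) or finitely many states (Hayashi 2018; Moss and Rousseau 2022). Continuous latent variables are known to be identifiable, up to a normalisation, under injectivity or additive noise assumptions (Hu and Schennach 2008; Gassiat et al. 2020). To our knowledge, the optimal accuracy obtainable from the two sequences has not been determined for a non-parametric model with a continuous state.

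We work with positive smooth densities on tori and with independent stationary sequences (Sect. 2). Theorem 1 gives the optimal variance for every such model when $T/n\to\lambda\in(0,\infty)$. Theorem 2, the main result, treats $T/n\to\infty$. Under a range condition $[\mathcal C]$, and also for generic models in the sense of Baire, the optimal variance for estimating $E\varphi(S_0)$ is $\sigma_*^2/n$, where

$$\sigma_*^2=\sup_v\Big\{2\int\varphi\,\operatorname{div}(fv)-I(v)\Big\}.\tag{1}$$

Here $f$ is the stationary density of the state, and $v$ ranges over smooth vector fields. The quantity $I(v)$ is the Fisher information, per step of the learning sequence, for relabelling the states by the flow of $v$.

The answer thus differs from both earlier ones. Unless $\varphi$ is constant, no amount of observed data improves the rate $n^{-1/2}$. On the other hand, the constant can be arbitrarily smaller than that of regression adjustment. Some non-degeneracy condition is needed, since (1) can be unattainable when the states are independent.

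The statistical tools are classical: one-step corrections (Bickel et al. 1993), scores of Markov chains (Greenwood and Wefelmeyer 1995), the van Trees inequality (Gill and Levit 1995) and the forgetting of the smoother. The use of three consecutive observations is borrowed from identifiability theory (Hu and Schennach 2008; Allman et al. 2009). The new step is to show that a square integrable perturbation which is invisible in the observations obeys Leibniz' rule, and therefore comes from a vector field.

Section 2 sets out the problem. Theorems 1 and 2 are proved in Sects. 3 and 4. In Sect. 5, we compute (1) for the model simulated by Monbet et al. (2008).

## 2 Problem statement

### 2.1 State space model

Let $\mathcal S=(\mathbb R/2\pi\mathbb Z)^d$ and $\mathcal Y=(\mathbb R/2\pi\mathbb Z)^{d'}$, with $d,d'\ge1$. Integrals and densities refer to the uniform probability measures. A model is a pair $m=(a,b)$, which defines a process $X_t=(S_t,Y_t)$, $t\in\mathbb Z$, as follows.

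**(M1)** $\{S_t\}$ is a stationary Markov chain on $\mathcal S$, with transition density $a(s'|s)$ and stationary density $f$.

**(M2)** Given all the states, the $Y_t$ are independent, and $Y_t$ has density $b(\cdot|S_t)$.

Put $D=\max(2d,d+d')$. Fix constants $\kappa,\kappa'>1$ and an integer $\zeta>D/2$. Throughout, the true model satisfies:

$[\mathcal A]$ We have $\kappa^{-1}<a,b<\kappa$, and $a,b$ are of class $C^\zeta$ with norms less than $\kappa'$.

The set $\mathcal M$ of these models carries the $C^\zeta$ topology. It is open in a closed affine subspace of a Banach space, so it is a Baire space. We also use the larger convex set $\mathcal W$ of measurable models with $\kappa^{-2}\le a,b\le\kappa^2$.

### 2.2 Data and risk

We are given a learning sequence $X_1,\dots,X_n$ and an independent observed sequence $Y'_1,\dots,Y'_T$, both drawn from $m$. We assume that $T/n\to\lambda\in(0,\infty]$. The parameter is

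$$\theta(m)=E_m\varphi,$$

where $\varphi$ is a fixed bounded measurable function of finitely many states. For a sequence of estimators $\tilde\theta$, let

$$R^+(\tilde\theta,m)=\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup_{m'\in\mathcal M,\ \|m'-m\|_{C^\zeta}<\delta} n\,E_{m'}\big(\tilde\theta-\theta(m')\big)^2 .$$

Define $R^-$ in the same way, with $\liminf$ in place of $\limsup$. We call $\sigma^2$ the *optimal variance* at $m$ if $R^-\ge\sigma^2$ for every sequence of estimators and $R^+\le\sigma^2$ for one of them.

Constants $C<\infty$ and $\tau<1$ may change from line to line. They are uniform over the models considered.

### 2.3 Scores and projections

A *window function* of length $k$ is a square integrable function $G$ of $k$ consecutive variables $X_t$. Its shift by $t$ is denoted $G_t$.

For $m\in\mathcal W$, Doeblin's condition shows that the $j$-step transition density satisfies

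$$|a^{(j)}(s'|s)/f(s')-1|\le C\tau^j.\tag{2}$$

We may therefore define

$$\langle F,G\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(F,G_t),\qquad\|G\|^2=\langle G,G\rangle .$$

Summing covariances with the help of (2), we find, for $G$ of length $k$,

$$\operatorname{Var}\sum_{t=1}^NG_t\le CkN\,EG^2,\qquad\Big|\operatorname{Var}\sum_{t=1}^NG_t-N\|G\|^2\Big|\le Ck^2EG^2.\tag{3}$$

Let $\mathcal H$ be the Hilbert space obtained from the window functions by removing null vectors and completing. It has one closed subspace for each of the two sequences.

- $\mathcal H_L$ consists of the *scores* $h=\alpha(S_{-1},S_0)+\beta(S_0,Y_0)$, with $\int\alpha a\,ds'=0$ and $\int\beta b\,dy=0$. Their shifts are martingale differences, and $\|h\|^2=E\alpha^2+E\beta^2$.
- $\mathcal H_O$ is the closure of the window functions which depend only on the observations.

The orthogonal projections are $P_L$ and $P_O$, and we write $P_{\mathcal K}$ for the projection on any other closed subspace $\mathcal K$. The space of *invisible scores* is

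$$\mathcal N=\mathcal H_L\cap\mathcal H_O^\perp .$$

For a bounded window function $G$, conditioning each term of $\langle G,h\rangle$ shows that $P_LG$ is the score $\psi_G=\alpha_G+\beta_G$, where

$$\begin{aligned}\alpha_G(s,s')&=\sum_t\big(E[G|S_{t-1}=s,S_t=s']-E[G|S_{t-1}=s]\big),\\ \beta_G(s,y)&=\sum_t\big(E[G|S_t=s,Y_t=y]-E[G|S_t=s]\big).\end{aligned}\tag{4}$$

We write $\psi^m_G$ and $\langle\cdot,\cdot\rangle_m$ when the model has to be specified. We also use the operators

$$Aw(s)=\int a(s'|s)w(s')\,ds',\qquad Bg(s)=\int b(y|s)g(y)\,dy,\qquad Qw=f\,Aw.$$

A star denotes the adjoint for the uniform measure.

### 2.4 Non parametric estimates

We call the first $n_0=\lfloor n/\log n\rfloor$ terms of the learning sequence the *pilot*. From the pilot, compute kernel estimates of $f$ and of the densities of $(S_0,S_1)$ and $(S_0,Y_0)$. Use Lipschitz, compactly supported kernels of order $\zeta$, with bandwidth $w_n=(\log n_0/n_0)^{1/(2\zeta+D)}$.

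Form the ratios which estimate $a$ and $b$, giving them the value 1 where $\hat f\le0$. Truncate them to $[\kappa^{-1},\kappa]$ and normalise them into conditional densities. The result $\hat m$ always belongs to $\mathcal W$. Since $\zeta>D/2$, we can fix $\gamma$ with $1/4<\gamma<\zeta/(2\zeta+D)$.

**Lemma 1** *For $n$ large enough, uniformly on $\mathcal M$, we have $\|\hat m-m\|_\infty\le n^{-\gamma}$ with probability at least $1-n^{-2}$.*

*Proof of Lemma 1* The three densities have bounded $C^\zeta$ norms, so the biases are $O(w_n^\zeta)$. The stationary chain $(S_{t-1},S_t,Y_t)$ has a mixing time bounded in terms of $\kappa$. For a bounded function $U$ of this chain, Bernstein's inequality (Paulin 2015, Theorem 3.4) gives

$$\Pr\Big(\Big|\sum_{t\le n_0}(U_t-EU)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{C(n_0\operatorname{Var}U+x\|U\|_\infty)}\Big).$$

Each kernel term has variance and supremum $O(w_n^{-D})$. Take $x=n_0n^{-\gamma'}$ with $\gamma<\gamma'<\zeta/(2\zeta+D)$. The fraction in the exponent then exceeds a positive power of $n$.

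A union bound over a grid of polynomial size, together with the Lipschitz property, gives uniform errors $O(n^{-\gamma'})$ with the stated probability. Since $f\ge\kappa^{-1}$, the remaining operations multiply the errors by at most a constant. □

## 3 Optimal variance for sequences of comparable lengths

The upper bound (Proposition 1) uses functions of the observations as control variates. The lower bound (Proposition 2) rests on the forgetting property of the smoother.

### 3.1 Expansion of stationary means

For $m,m'\in\mathcal W$, with obvious notation, the stationarity equations give

$$f-f'=\sum_{j\ge0}(A^*)^j(A-A')^*f'.\tag{5}$$

By (2), it follows that $\|f-f'\|_\infty\le C\|m-m'\|_\infty$.

Let $r\mapsto m_r$ be a path in $\mathcal W$ which is $C^1$ for the uniform norm. By (5), so is $r\mapsto f_r$. The score $h^r$ of the path has components $\partial_r\log a_r$ and $\partial_r\log b_r$. For a bounded window function $G$,

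$$\frac{d}{dr}E_{m_r}G=\langle G,h^r\rangle_{m_r}.\tag{6}$$

To see this, differentiate the density of $(X_{-j},\dots,X_j)$ and let $j\to\infty$. The contribution of the initial law vanishes by (2).

**Lemma 2** *Let $F,G$ have length at most $k$ and be bounded by 1. Let $m,m'\in\mathcal W$ satisfy $\|m-m'\|_\infty\le\varepsilon$, where $e^{-k}\le\varepsilon\le1$. Then*

1. $\|\psi_G^m\|_\infty\le Ck$;
2. $\|\psi^m_G-\psi^{m'}_G\|_\infty+|\langle F,G\rangle_m-\langle F,G\rangle_{m'}|\le Ck^2\varepsilon$;
3. $|E_mG-E_{m'}G-E_m\psi_G^{m'}|\le Ck^2\varepsilon^2$.

*Proof of Lemma 2* By (2), a term of (4) whose index is at distance $j$ from the window of $G$ is $O(\tau^j)$. This proves the first assertion.

In (4) and in the series defining $\langle F,G\rangle$, keep $Ck$ terms, so that the remainder is $O(e^{-k})=O(\varepsilon)$. The terms kept are formed from integrals of bounded functions against products of $O(k)$ factors. Each factor is $f$, $a$, $b$ or the reversed kernel $f(s)a(s'|s)/f(s')$, and it changes by $O(\varepsilon)$ in total variation when $m$ is replaced by $m'$. Each term thus changes by $O(k\varepsilon)$, which proves the second assertion.

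Finally, apply (6) to $m_r=m'+r(m-m')$:

$$E_mG-E_{m'}G=\int_0^1\Big\{\iint f_r\,\alpha_G^{m_r}(a-a')+\iint f_r\,\beta_G^{m_r}(b-b')\Big\}dr.$$

The components of $\psi_G^{m'}$ are centred under $a'$ and $b'$, so

$$E_m\psi_G^{m'}=\iint f\,\alpha_G^{m'}(a-a')+\iint f\,\beta_G^{m'}(b-b').$$

Subtract, and use (5) and the first two assertions, whose proofs apply to $\alpha_G$ and $\beta_G$ separately. □

In particular, for fixed bounded $F$ and $G$, both $\langle F,G\rangle_m$ and $\|P_LG\|_m^2=E_m(\psi_G^m)^2$ are continuous in $m$.

### 3.2 The estimator

Let $g^{(1)}=0,g^{(2)},\dots$ enumerate the real trigonometric polynomials with rational coefficients in finitely many consecutive observations. By (3), they are dense in $\mathcal H_O$ for every model. Put $k=\lceil\log n\rceil$. Let $\mathcal G_n$ consist of those $g^{(i)}$, $i\le n$, whose length and uniform norm are at most $k$.

For a function $g$ of $k$ consecutive observations, define

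$$\hat\theta_g=E_{\hat m}(\varphi-g)+\frac1{n-n_0}\sum_{t=n_0+1}^n\psi^{\hat m}_{\varphi-g}(S_{t-1},S_t,Y_t)+\frac1{T-k+1}\sum_{t=0}^{T-k}g(Y'_{t+1},\dots,Y'_{t+k})\tag{7}$$

and

$$V_m(g)=\|P_L(\varphi-g)\|_m^2+\frac nT\|g\|_m^2.$$

Our estimator is $\hat\theta=\hat\theta_{\hat g}$, where $\hat g$ is the first minimiser of $V_{\hat m}$ on $\mathcal G_n$.

**Proposition 1** *For every $m\in\mathcal M$ and $\lambda\in(0,\infty]$,*

$$R^+(\hat\theta,m)\le\inf_{g\in\mathcal H_O}\big\{\|P_L(\varphi-g)\|^2+\lambda^{-1}\|g\|^2\big\}.$$

*Proof of Proposition 1* By Lemma 2, we always have $|\hat\theta|\le Ck^2$. The exceptional event of Lemma 1 therefore contributes $O(k^4/n)$ to the normalised risk. Outside this event, we condition on the pilot and apply Lemma 2 with $\varepsilon=n^{-\gamma}$.

Let $g$ be chosen from the pilot, with length and uniform norm at most $k$. Put $G=\varphi-g$ and $\Delta=\psi_G^{\hat m}-\psi_G^m$. Denote the averages in (7) by bars. Since $E_m\psi_G^m=0$,

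$$\hat\theta_g-\theta=\big(E_{\hat m}G+E_m\psi_G^{\hat m}-E_mG\big)+\big(\bar\Delta-E_m\Delta\big)+\bar\psi^m_G+\big(\bar g-E_mg\big).$$

The four terms behave as follows.

- The first is $O(k^3n^{-2\gamma})=o(n^{-1/2})$.
- Since $\|\Delta\|_\infty\le Ck^3n^{-\gamma}$, the second has conditional $L^2$ norm $O(k^3n^{-\gamma-1/2})$, by (2).
- The third is an average of martingale differences. By (2), its conditional second moment is $\|P_LG\|^2/(n-n_0)+O(k^4/n^2)$.
- The fourth is centred and conditionally independent of the third. By (3), its variance is $\|g\|^2/(T-k+1)+O(k^4/T^2)$.

Hence, uniformly in $m$ and $g$,

$$n\,E\big[(\hat\theta_g-\theta)^2\,\big|\,\text{pilot}\big]=V_m(g)+o(1)\big(1+V_m(g)\big).\tag{8}$$

Lemma 2 also gives $\max_{\mathcal G_n}|V_{\hat m}-V_m|=O(k^5n^{-\gamma})$. For each fixed $i$, it follows that $V_m(\hat g)\le V_m(g^{(i)})+o(1)$, uniformly on $\mathcal M$. We conclude using the continuity in $m$ and the density of the $g^{(i)}$. □

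### 3.3 Information in the observed sequence

For a bounded window function $F$, consider the smoothing forecasts

$$F^j=E[F|Y_{-j},\dots,Y_j],\qquad F^\infty=E[F|Y_t,\ t\in\mathbb Z].$$

**Lemma 3** *Let $|F|\le1$, and let $F$ depend on $X_{-p},\dots,X_p$. There are numbers $\delta_j\to0$, depending only on $\kappa$ and $p$, such that for all $m\in\mathcal W$, $N\ge1$ and $j\ge p$,*

$$\operatorname{Var}\sum_{t=1}^N(F^\infty-F^j)_t\le N\delta_j^2,\qquad\|P_OF-F^j\|\le\delta_j .$$

*Proof of Lemma 3* We use the standard forgetting argument (Douc et al. 2004; Monbet et al. 2008, Propositions 2 and 4). Given a block of observations, the states form a Markov chain. With $f_{t|t}$ and $f_{t+1|t}$ the filtering and prediction densities, its backward kernels satisfy

$$\frac{f_{t|t}(s)\,a(s'|s)}{f_{t+1|t}(s')}\ge\kappa^{-4}f_{t|t}(s).$$

Its forward kernels are proportional to $a(s'|s)$ times a function of $s'$, so they satisfy a minorisation with the same constant.

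Adding $Y_{j+1}$ to the conditioning affects the forecast of $F$ only through the conditional law of $S_j$. This law acts on $F$ through $j-p$ backward kernels. The same holds on the left with forward kernels. Therefore

$$\|F^{j+1}-F^j\|_\infty\le C(1-\kappa^{-4})^{j-p}.$$

Apply (3) to each of these differences and sum the standard deviations. This gives the first bound.

If $g$ is a window function of the observations, then

$$\langle F-F^j,g\rangle=\lim_{N\to\infty}N^{-1}\operatorname{Cov}\Big(\sum_{t=1}^N(F^\infty-F^j)_t,\ \sum_{t=1}^Ng_t\Big),$$

which is at most $\delta_j\|g\|$ in absolute value. Since $F^j\in\mathcal H_O$, the second bound follows. □

**Proposition 2** *Let $m_r$ be a path in $\mathcal M$ through $m_0=m$, continuous for the $C^\zeta$ norm and $C^1$ for the uniform norm, with score $h$ at $r=0$. If $\lambda<\infty$, every sequence of estimators satisfies*

$$R^-(\tilde\theta,m)\ge2\langle\varphi,h\rangle-\|h\|^2-\lambda\|P_Oh\|^2.$$

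*If the law of $\{Y_t\}$ does not depend on $r$, the bound holds without its last term, whatever $T$.*

*Proof of Proposition 2* We may assume that $h\ne0$. The Fisher information of the learning sequence is $n\|h^r\|_{m_r}^2+O(1)$.

The score of the observed sequence is the conditional expectation, given $Y_1,\dots,Y_T$, of

$$\partial_r\log f_r(S_0)+\sum_{t=1}^Th^r_t .$$

Conditioning on all the observations can only increase its variance. By Lemma 3, its standard deviation is therefore at most

$$C+\Big(\operatorname{Var}_{m_r}\sum_{t=1}^T(h^r)^j_t\Big)^{1/2}+C\delta_j\sqrt T .$$

For fixed $j$, the forecast $(h^r)^j$ converges uniformly to $h^j$ as $r\to0$. Use (3) and Lemma 2, and then let $j\to\infty$. As $r\to0$ and $T\to\infty$, the information in the observed sequence is thus at most $T(\|P_Oh\|^2+o(1))$. It is zero if the law of $\{Y_t\}$ does not depend on $r$.

Give $r$ the prior obtained by rescaling a squared cosine density to $[-n^{-1/4},n^{-1/4}]$. Its information is $O(\sqrt n)$. The van Trees inequality (Gill and Levit 1995) states that the Bayes quadratic risk is at least the squared prior mean of $d\theta(m_r)/dr$, divided by the sum of the prior information and the mean Fisher information. With (6), this gives

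$$R^-(\tilde\theta,m)\ge\frac{\langle\varphi,h\rangle^2}{\|h\|^2+\lambda\|P_Oh\|^2},$$

where the term in $\lambda$ is absent in the second case. Finally, $x^2/z\ge2x-z$ for $z>0$. □

### 3.4 The optimal variance

Let $u=P_L\varphi$. Let $J$ be the restriction of $P_LP_O$ to $\mathcal H_L$. It is self-adjoint and $\langle h,Jh\rangle=\|P_Oh\|^2$, so its kernel is $\mathcal N$.

**Theorem 1** *Let $m\in\mathcal M$. If $T/n\to\lambda\in(0,\infty)$, the optimal variance at $m$ is*

$$\sigma_\lambda^2=\langle u,(\mathrm{Id}+\lambda J)^{-1}u\rangle,$$

*and $\hat\theta$ attains it. As $\lambda\to\infty$, $\sigma_\lambda^2$ decreases to $\|P_{\mathcal N}\varphi\|^2$. If $T/n\to\infty$, then $R^+(\hat\theta,m)\le\|P_{\mathcal N}\varphi\|^2$.*

*Proof of Theorem 1* Put $z=(\mathrm{Id}+\lambda J)^{-1}u$. Taking $g=\lambda P_Oz$ in Proposition 1 gives

$$R^+(\hat\theta,m)\le\|z\|^2+\lambda\|P_Oz\|^2=\langle u,z\rangle .$$

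Conversely, the scores for which $a\alpha$ and $b\beta$ are trigonometric polynomials are dense in $\mathcal H_L$. Each is the score of the path $(a+ra\alpha,\ b+rb\beta)$, which lies in $\mathcal M$ for small $r$. The bound of Proposition 2 therefore extends to $h=z$, where its value is $\langle u,z\rangle$.

The limit of $\sigma^2_\lambda$ follows from the spectral theorem. Finally, $P_L\mathcal H_O$ is dense in $\mathcal H_L\ominus\mathcal N$, so the last assertion follows from Proposition 1. □

Two simpler procedures can be compared with $\hat\theta$ when $T/n\to\infty$.

- *Regression adjustment* adds the average of $\varphi-g$ over the learning sequence to the average of $g$ over the observed sequence. Its asymptotic variance is $\|\varphi-g\|^2$, whose infimum over $g$ is $\|\varphi-P_O\varphi\|^2$.
- One may instead take $g=E_{\hat m}[\varphi|Y_{-j},\dots,Y_j]$ in (7). The first term vanishes, and we obtain a *corrected average of the estimated smoothing forecasts*. By (8) and Lemma 3, its asymptotic variance tends to $\|P_L(\varphi-P_O\varphi)\|^2$ as $j\to\infty$.

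These variances are ordered:

$$\|P_{\mathcal N}\varphi\|^2\le\|P_L(\varphi-P_O\varphi)\|^2\le\|\varphi-P_O\varphi\|^2 .$$

## 4 Optimal variance for very long observed sequences

To make the limit in Theorem 1 explicit, and to show that it cannot be improved, we need to identify $\mathcal N$. We do this first under a range condition (Proposition 3), and then for generic models (Proposition 4).

### 4.1 Relabellings and hypothesis

Let $v$ be a smooth vector field on $\mathcal S$, with flow $\Phi_r$. The relabelled process $(\Phi_r^{-1}(S_t),Y_t)$ follows the model

$$a_r(s'|s)=a(\Phi_rs'|\Phi_rs)\det D\Phi_r(s'),\qquad b_r(y|s)=b(y|\Phi_rs).\tag{9}$$

For small $r$, this path satisfies the conditions of Proposition 2, and it leaves the law of the observations unchanged. Its score $h_v$ has components

$$\begin{aligned}\alpha_v(s,s')&=\operatorname{div}v(s')+v(s')\cdot\nabla_{s'}\log a(s'|s)+v(s)\cdot\nabla_s\log a(s'|s),\\ \beta_v(s,y)&=v(s)\cdot\nabla_s\log b(y|s).\end{aligned}\tag{10}$$

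Let $\mathcal V$ be the closure of these scores. By (6), $\mathcal V\subset\mathcal N$. Formula (10) still makes sense when $v$ and $\operatorname{div}v$ are only in $L^2$, and mollifying $v$ shows that $h_v\in\mathcal V$ in that case too. We put

$$I(v)=\|h_v\|^2=E\alpha_v^2+E\beta_v^2,\qquad\sigma_*^2=\|P_{\mathcal V}\varphi\|^2=\sup_v\{2\langle\varphi,h_v\rangle-I(v)\}.$$

If $\varphi=\varphi(S_0)$, then (6) gives $\langle\varphi,h_v\rangle=\int\varphi\operatorname{div}(fv)$, and we recover (1).

Let $\mathcal P$ be the algebra of trigonometric polynomials on $\mathcal S$. Our hypothesis is the following.

$[\mathcal C]$ The ranges of $B$, $QB$ and $Q^*B$, acting on $L^2(\mathcal Y)$, all contain $\mathcal P$.

For example, let $d=d'$ and

$$a(s'|s)=k_1(s'-F_1(s)),\qquad b(y|s)=k_2(y-F_2(s)).$$

If $F_1$ and $F_2$ are the identity, $[\mathcal C]$ holds as soon as no Fourier coefficient of $k_1$ or $k_2$ vanishes.

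It also holds for arbitrary $C^\infty$ diffeomorphisms $F_1,F_2$, provided these coefficients are bounded below in modulus by $c(1+|j|)^{-p}$ for some $c,p>0$. Indeed, $A$, $A^*$ and $B$ then map $C^\infty$ onto $C^\infty$. Moreover $f=A^*f$ is $C^\infty$, because $A^*$ gains a derivative in the Sobolev scale.

### 4.2 Invisible scores

**Proposition 3** *If $m\in\mathcal M$ satisfies $[\mathcal C]$, then $\mathcal N=\mathcal V$.*

*Proof of Proposition 3* Let $h=\alpha+\beta\in\mathcal H_L$. Denote by $\dot A$ and $\dot B$ the operators with the square integrable kernels $a\alpha$ and $b\beta$, and put $\dot f=\sum_{j\ge0}(A^*)^j\dot A^*f$. For $g_1,g_2,g_3\in L^2(\mathcal Y)$, define

$$\begin{aligned}l&=Q^*Bg_1,&\dot l&=\dot A^*(fBg_1)+A^*(\dot fBg_1+f\dot Bg_1),\\ c&=Bg_2,&\dot c&=\dot Bg_2,\\ w&=ABg_3,&\dot w&=\dot ABg_3+A\dot Bg_3.\end{aligned}$$

The functions on the left are $C^1$, and those on the right are in $L^2$.

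Suppose first that the $g_i$ are bounded, and let $G=g_1(Y_{-1})g_2(Y_0)g_3(Y_1)$. Conditioning on $S_0$ gives $EG=\int lcw$. By (5) and (6),

$$\langle G,h\rangle=\int(\dot lcw+l\dot cw+lc\dot w)$$

for the dense set of scores used in the proof of Theorem 1. By continuity, this holds for all $h\in\mathcal H_L$.

Now let $h\in\mathcal N$. By continuity in the $g_i$,

$$\int(\dot l\,c\,w+l\,\dot c\,w+l\,c\,\dot w)=0\qquad\text{for all }g_1,g_2,g_3\in L^2(\mathcal Y).\tag{11}$$

*Step 1: Leibniz' rule.* By $[\mathcal C]$, we can choose $g_1,g_2,g_3$, depending linearly on $p_1,p_2,p_3\in\mathcal P$ respectively, so that $l=p_1$, $c=p_2$ and $w=p_3/f$. We choose $g_2=1$ when $p_2=1$.

Write $\dot l=D_1p_1$, $\dot c=D_2p_2$ and $\dot w=D_3p_3$. The maps $D_i:\mathcal P\to L^2$ are linear, and $D_21=0$. Equation (11) says that the trilinear form

$$\Lambda(p_1,p_2,p_3)=\int\Big(\frac{(D_1p_1)\,p_2p_3}f+\frac{p_1\,(D_2p_2)\,p_3}f+p_1p_2\,D_3p_3\Big)$$

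vanishes identically. In the combination

$$\Lambda(p_1,pp',1)-\Lambda(p_1,p,p')-\Lambda(p_1p,p',1)+\Lambda(p_1p,1,p'),$$

all the terms containing $D_1$ or $D_3$ cancel. What remains is

$$\int\frac{p_1}f\big(D_2(pp')-p'D_2p-pD_2p'\big)=0.$$

Since $p_1$ is arbitrary, $D_2$ is a derivation. A derivation on $\mathcal P$ is determined by its values on the coordinate sines and cosines. Hence $D_2p=v\cdot\nabla p$, where

$$v_i=\cos s_i\,D_2(\sin s_i)-\sin s_i\,D_2(\cos s_i)\in L^2 .$$

*Step 2: the divergence of $v$.* In (11), take $g_1,g_3$ arbitrary and $c=p\in\mathcal P$. We obtain, in the sense of distributions,

$$\operatorname{div}(lwv)=\dot lw+l\dot w.\tag{12}$$

For $g_1=1$ we have $l=f$. For $g_3=1$ we have $w=1$ and $\dot w=0$.

Making both choices shows that $\operatorname{div}(fv)\in L^2$. As $f$ is positive and $C^1$, it follows that $\operatorname{div}v\in L^2$. Making only the second choice gives $\dot l=\operatorname{div}(lv)$ for every $g_1$. Substituting this in (12), with $l=f$, gives $\dot w=v\cdot\nabla w$ for every $g_3$.

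*Step 3: identification of $h$.* In (11), take $g_3=1$ and $g_2$ arbitrary. Integration by parts gives

$$\int l\,(\dot c-v\cdot\nabla c)=0\qquad\text{for all }l\in\mathcal P.$$

Thus $\dot Bg=v\cdot\nabla Bg$ for every $g$, which means that $\beta=\beta_v$.

Next, take $g_3$ with $Bg_3=p\in\mathcal P$. The identity $\dot w=v\cdot\nabla w$ becomes

$$\dot Ap=v\cdot\nabla Ap-A(v\cdot\nabla p).$$

Integrating the last term by parts, we get

$$a(s'|s)\,\alpha(s,s')=v(s)\cdot\nabla_sa(s'|s)+\operatorname{div}_{s'}\big(a(s'|s)v(s')\big).$$

So $\alpha=\alpha_v$, and $h=h_v\in\mathcal V$. □

### 4.3 Generic models

**Proposition 4** *The set $\mathcal M_0=\{m\in\mathcal M:\mathcal N=\mathcal V\}$ is a dense $G_\delta$ subset of $\mathcal M$, for all $d,d'\ge1$.*

*Proof of Proposition 4* Let $G$ range over the real trigonometric monomials in $(S_{-1},S_0,Y_0)$. By (3), their closed span contains $\mathcal H_L$. Hence $m\in\mathcal M_0$ if and only if all the non-negative numbers

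$$\|P_{\mathcal N}G\|^2-\|P_{\mathcal V}G\|^2=\inf_i\|P_L(G-g^{(i)})\|_m^2-\sup_v\{2\langle G,h_v\rangle_m-\|h_v\|_m^2\}$$

vanish. For fixed $i$ and fixed smooth $v$, the expressions on the right are continuous in $m$, by Lemma 2 and (10). Each difference is therefore upper semicontinuous, and its zero set is a $G_\delta$. There are countably many $G$, so $\mathcal M_0$ is a $G_\delta$.

By Proposition 3, it remains to show that $[\mathcal C]$ holds on a dense set. Fix $m\in\mathcal M$, and let $q(s,s')=f(s)a(s'|s)$ be the kernel of $Q$. Let $q_K$, $b_K$ and $f_K$ be the Fejér means of order $K$, taken in all the variables. They converge in $C^\zeta$. Both marginals of $q_K$ equal $f_K$, and $b_K$ is a conditional density.

Choose an odd injection $\iota$ from $\mathbb Z^d\setminus\{0\}$ into $\mathbb Z^{d'}\setminus[-K,K]^{d'}$. For $\eta>0$, put

$$\tilde q(s,s')=q_K(s,s')+\eta\sum_{j\ne0}e^{-|j|}e^{ij\cdot(s'-s)},$$

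$$\tilde b(y|s)=b_K(y|s)+\eta\sum_{j\ne0}e^{-|j|-|\iota(j)|}e^{i(j\cdot s-\iota(j)\cdot y)}.$$

These functions are real. For large $K$ and then small $\eta$, the model $(\tilde q/f_K,\tilde b)$ belongs to $\mathcal M$ and is as close to $m$ as we wish. Its stationary pair density is $\tilde q$.

The operator $\tilde B$ maps 1 to 1, and maps $e^{i\iota(j)\cdot y}$ to a non-zero multiple of $e^{ij\cdot s}$. Its range therefore contains $\mathcal P$.

The operator $\tilde Q$ is diagonal, with non-zero entries, on the frequencies outside $[-K,K]^d$. It also preserves the span of the remaining frequencies. On this span, its determinant is a polynomial in $\eta$ whose leading coefficient is $\prod_{j\ne0}e^{-|j|}\iint q_K\ne0$, the product being over those frequencies. For all but finitely many $\eta$, both $\tilde Q$ and $\tilde Q^*$ thus map $\mathcal P$ onto $\mathcal P$. This proves $[\mathcal C]$. □

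### 4.4 The optimal variance

**Theorem 2** *Let $m\in\mathcal M$.*

1. *Whatever the length $T$, every sequence of estimators satisfies $R^-(\tilde\theta,m)\ge\sigma_*^2$. If $\varphi$ is a function of one state which is not almost everywhere constant, then $\sigma_*^2>0$.*
2. *Suppose that $m$ satisfies $[\mathcal C]$, or more generally that $m$ belongs to the dense $G_\delta$ set $\mathcal M_0$. If $T/n\to\infty$, at any speed, the optimal variance at $m$ is $\sigma_*^2$, and $\hat\theta$ attains it. Moreover, $\sigma_\lambda^2$ decreases to $\sigma_*^2$ as $\lambda\to\infty$.*

*Proof of Theorem 2* The lower bound follows from Proposition 2, applied to the paths (9).

If $\varphi=\varphi(S_0)$ and $\sigma_*^2=0$, then $\int\varphi\operatorname{div}(fv)=0$ for all smooth $v$. The fields $fv$ are dense among the $C^1$ fields. So $\nabla\varphi=0$ as a distribution, and $\varphi$ is constant.

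For $m\in\mathcal M_0$, we have $\|P_{\mathcal N}\varphi\|^2=\sigma_*^2$. The second assertion thus follows from the first, from Theorem 1 and from Propositions 3 and 4. □

The set $\mathcal M_0$ does not depend on $\varphi$, and $\hat\theta$ requires no knowledge of whether $m$ belongs to it. For $m\in\mathcal M_0$ and $T/n\to\infty$, any parameter $E\varphi$ which is invariant under relabelling is estimated faster than $n^{-1/2}$. For $d=1$, an example is the probability that three consecutive states are in positive cyclic order.

Two questions are not settled here. We do not know whether density of the three ranges in $[\mathcal C]$ is enough for Proposition 3. We also give no rate for the convergence of $\sigma_\lambda^2$ to $\sigma_*^2$.

## 5 Application to the von Mises model

Let $d=d'=1$ and $\zeta=2$. The simulation model of Monbet et al. (2008) is

$$a(s'|s)=\frac{e^{\rho\cos(s'-s)}}{I_0(\rho)},\qquad b(y|s)=\frac{e^{\rho'\cos(y-s)}}{I_0(\rho')},\qquad\rho,\rho'>0,$$

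where $I_j$ denotes the modified Bessel function. The Fourier coefficients $c_j(\rho)=I_j(\rho)/I_0(\rho)$ are positive, so $[\mathcal C]$ holds. So does $[\mathcal A]$, for suitable $\kappa,\kappa'$. We write $c_j$ for $c_j(\rho)$.

**Corollary 1** *In this model, let $\varphi=\varphi(S_0)$ be bounded, with Fourier coefficients $\varphi_j$. If $T/n\to\infty$, the optimal variance is*

$$\sigma_*^2=\sum_{j\ne0}\frac{j^2|\varphi_j|^2}{W_j},\qquad W_j=j^2+\rho\,(2c_1-c_{j-1}-c_{j+1})+\rho'c_1(\rho').$$

*Proof of Corollary 1* Here $f=1$, and rotation invariance makes $I(v)$ diagonal in the Fourier basis. Take $v(s)=e^{ijs}$, and put $\xi=S_0-S_{-1}$, $\ell(\xi)=\rho\cos\xi$ and $z(\xi)=e^{ij\xi}-1$. By (10),

$$\alpha_v=e^{ijS_{-1}}(z'+z\ell')(\xi).$$

Integration by parts against the density of $\xi$, which is proportional to $e^\ell$, gives

$$E|\alpha_v|^2=E|z'|^2-E\big[|z|^2\ell''\big]=j^2+2\rho\,E[(1-\cos j\xi)\cos\xi].$$

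Similarly, $E|\beta_v|^2=\rho'^2E\sin^2(Y_0-S_0)=\rho'c_1(\rho')$. The sum of these two quantities is $W_j$. It remains to maximise (1) frequency by frequency. □

Take $\varphi=\cos S_0$. The asymptotic variance of the empirical mean of the learning sequence is

$$\|\varphi\|^2=\frac{1+c_1}{2(1-c_1)}.$$

Using $c_2=1-2c_1/\rho$, the optimal variance with a very long observed sequence is

$$\sigma_*^2=\frac1{2\big(1+2c_1-2\rho(1-c_1)+\rho'c_1(\rho')\big)}.$$

For the values $\rho=\rho'=1$ used by Monbet et al., these variances are approximately $1.306$ and $0.406$.

**Persistent states.** As $\rho\to\infty$, we have $1-c_1\sim1/(2\rho)$. The variance $\|\varphi\|^2$ grows like $2\rho$, whereas $\sigma_*^2$ tends to $1/(4+2\rho'c_1(\rho'))<1/4$. The optimal variance thus stays bounded as the state becomes more persistent.

**Weak observations.** Fix $\rho$ and let $\rho'\to0$. For each $j$, the forecast $\varphi^j$ tends uniformly to 0. By (3) and Lemma 3, $\|P_O\varphi\|\to0$. The variance of the best regression adjustment therefore tends to $\|\varphi\|^2$. Letting $\rho\to\infty$ afterwards, we see that the ratio

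$$\|\varphi-P_O\varphi\|^2/\sigma_*^2$$

is unbounded over this family. Observations which are almost useless for forecasting the state can thus greatly improve the estimation of its law. In this comparison, the limit $T/n\to\infty$ is taken for each fixed model.

**Independent states.** The second part of Theorem 2 fails without a non-degeneracy condition. Take $\rho=0$ and $\rho'=1$, so that the $X_t$ are independent. Any smooth perturbation of the law of $(S_0,Y_0)$ which preserves the law of $Y_0$ is then invisible. Whatever $T$, Proposition 2 gives

$$R^-(\tilde\theta,m)\ge E\operatorname{Var}(\cos S_0|Y_0)=\frac{1-c_1(1)^2}2\approx0.400,$$

whereas (1) equals $1/(2+2c_1(1))\approx0.346$.
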